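\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{algorithm,algorithmic}

\def\fl{\mathop {\rm fl}\nolimits}
\def\op{\mathop {\rm op}}
\def\trace{\mathop {\rm trace}\nolimits}
\def\diag{\mathop {\rm diag}\nolimits}
\def\adj{\mathop {\rm adj}\nolimits}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}

\begin{document}
\title{The Cost of Stability for Characteristic Polynomials Without Divisions or Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second stage of La Budde's method computes the characteristic polynomial of a Hessenberg matrix with a fixed sequence of additions, subtractions and multiplications. We show that in the standard model of floating point arithmetic no algorithm of this kind is both fast and stable, even on real diagonal matrices of order $n$. If it performs $s$ operations, then its worst case error in the middle coefficient exceeds the error due to conditioning by a factor of at least $G^{n-o(n)}/s$, where $G=(27/4)^{1/6}\approx 1.3747$. For real diagonal matrices, and to first order in the unit roundoff, this tradeoff is attained for all $s$ from order $n^2$ up to $G^n$. In this setting stability therefore costs $G^{n+o(n)}$ operations.

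We also show that with divisions, $O(n^4\log n)$ operations and no branching suffice for nonsingular real diagonal matrices. Hence divisions cannot be eliminated at polynomial cost without losing stability. For complex matrices the lower bound persists even with divisions, provided conjugation is not available and the operands of additions are subject to rounding errors.
\end{abstract}

\section{Introduction}
We study how many operations it takes to compute the coefficients of
$$p(\lambda)\equiv\det(\lambda I-A)=\lambda^n+c_1\lambda^{n-1}+\cdots+c_n$$
in a numerically stable way, when the algorithm may neither divide nor branch.

The question comes from La Budde's method \cite{Giv57,ReI11b}. After an orthogonal reduction to Hessenberg form, this method obtains the $c_k$ from a fixed recursion without divisions. Givens took the absence of divisions as a reason to hope for accuracy, although he warned of cancellation \cite[p 302]{Giv57}. Rehman and Ipsen \cite{ReI11b} derived running error bounds and observed high accuracy in experiments. They left open whether large errors are tied to illconditioned coefficients. More generally, is there any recursion of this kind whose errors are no larger than conditioning warrants?

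The answer is no, unless the recursion is exponentially long. We measure instability by a \textit{growth factor} $K$. This is the worst case ratio of the first order roundoff error in $c_k$ to the change in $c_k$ caused by perturbations of $A$ at the level of the unit roundoff $u$. Backward stable algorithms have small growth factors. Throughout,
$$G\equiv(27/4)^{1/6}\approx 1.3747.$$

First, every algorithm without divisions or branching that computes $c_{\lfloor n/2\rfloor}$ with $s$ multiplications satisfies
\begin{equation}\label{e_intro}
s\,K\geq G^{n}\,e^{-O(\sqrt{n}\log n)}
\end{equation}
(Theorem \ref{t_lower}). This holds already on real diagonal matrices, and thus for symmetric tridiagonal and Hessenberg matrices. It also holds for error bounds at any fixed $u>0$. Consequently a polynomial time replacement for La Budde's recursion, of the same kind, must carry at least $0.459n-o(n)$ bits.

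Second, (\ref{e_intro}) is sharp. For real diagonal matrices, and for all $s$ beyond a constant multiple of $n^2$, the smallest possible growth factor is $\max\{1,G^n/s\}\,e^{o(n)}$ (Theorem \ref{t_overall}). La Budde's method itself has growth factor $2^{n/2}$ on these matrices, up to a polynomial in $n$.

Third, the absence of divisions is the obstacle. With divisions, and still without branching, $O(n^4\log n)$ operations give a polynomial growth factor for all nonsingular real diagonal matrices (Theorem \ref{t_div}). Randomness helps as well: a random ordering of the diagonal makes La Budde's recursion stable in expectation (Theorem \ref{t_fixed}). For complex matrices, in contrast, (\ref{e_intro}) extends to algorithms that divide but do not conjugate, in the model of arithmetic without a guard digit (Theorem \ref{t_complex}).

The lower bounds concern algorithms that are exact in exact arithmetic, and a model in which rounding errors are arbitrary relative perturbations. They do not cover devices that exploit the bit patterns of floating point numbers, such as simulated multiple precision. The lower order factor in (\ref{e_intro}) makes the bound informative only for large $n$. All upper bounds are for diagonal matrices; we do not know the exact tradeoff for tridiagonal or Hessenberg matrices.

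\subsubsection*{Overview}
We discuss earlier work in \S\ref{s_existing} and state the assumptions in \S\ref{s_model}. Three inequalities for polynomials with real roots follow in \S\ref{s_real}. We derive the lower bound in \S\ref{s_lower} and upper bounds in \S\ref{s_upper}, and combine them in \S\ref{s_overall}. Algorithms with divisions are the subject of \S\ref{s_div}.

\section{Existing Results}\label{s_existing}

\subsection{Methods for Characteristic Polynomials}
Many methods need neither branching nor divisions, other than by constants. They include the second stage of La Budde's method, the Hessenberg recursion of Rombouts and Heyde \cite{RoH98}, and the methods of Leverrier and Berkowitz \cite{Ber84}. Villard \cite{Vil26} recently gave such a method at the cost of matrix multiplication. By Strassen's theorem \cite{Str73}, divisions can always be removed from the evaluation of a polynomial, at a cost that is polynomial in the operation count and the degree.

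For $A=\diag(x_1,\ldots,x_n)$, La Budde's recursion multiplies the factors $\lambda-x_i$ one after the other. This is the Summation Algorithm in MATLAB's \texttt{poly}, which is analyzed in \cite{ReI11a}. It is accurate when all $x_i$ have the same sign. In general its accuracy depends on the ordering of the $x_i$, and Calvetti and Reichel \cite{CaR03} recommend a Leja ordering. Such an ordering requires comparisons. Coefficients can also be computed from Cauchy integrals over circles; Bornemann \cite{Bor11} analyzes the choice of the radius.

\subsection{Lower Bounds}
Miller \cite{Mil75} showed that a componentwise form of stability forces $n^3$ multiplications for matrix multiplication. The gap to unstable algorithms is polynomial there, and fast algorithms do satisfy normwise bounds \cite{BiL80}. Demmel, Dumitriu and Holtz \cite{DDH06} studied which polynomials can be evaluated to high \textit{relative} accuracy without divisions. We adopt their model. Our requirement is much weaker, since it allows all errors that normwise conditioning can explain. It can be met, and the issue is the cost.

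Exponential lower bounds are known for algorithms without subtractions \cite{JeS82}, and in that setting divisions can help exponentially \cite{FGK16}. These bounds give nothing here, because the Summation Algorithm evaluates all elementary symmetric functions with $O(n^2)$ operations and no subtractions.

\subsection{Origins of the Techniques}
That accuracy forces homogeneity was observed in \cite[\S 4.3]{DDH06}. Cutting a computation where the degree passes half of its final value goes back to \cite{VSBR83}. Testing the resulting products on sign patterns resembles the discrepancy argument in \cite{RaY11}. The induction in Lemma \ref{l_circle} follows Gurvits \cite{Gur08}, who treated polynomials with nonnegative coefficients; related inequalities for real roots of both signs appear in \cite{Tao23}. The first two parts of Lemma \ref{l_part} are analogues, for real roots, of inequalities by Gelfond, Mahler and Boyd \cite{Boy94}. The map $g\mapsto\nu(g)g$ in \S\ref{s_complex} is modeled on the infinitesimal dilogarithm \cite{Cat96}.

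\section{Condition Numbers and Growth Factors}\label{s_model}
Throughout the paper $n\geq 4$.

\subsection{Condition Numbers}
Write $\adj(\lambda I-A)=\sum_{j=0}^{n-1}\lambda^{n-1-j}B_j$. Then
$$c_k(A+E)=c_k(A)-\trace(B_{k-1}E)+O(\|E\|_F^2),$$
see for instance \cite{EdM95}. Thus perturbations with $\|E\|_F\leq u\|A\|_F$ change $c_k$, to first order, by up to $u\,\kappa_k(A)$, where
$$\kappa_k(A)\equiv\|A\|_F\,\|B_{k-1}\|_F.$$
This is the exact first order sensitivity. The bounds in terms of singular values in \cite{IpR08} can be much larger. The function $\kappa_k$ is continuous and positively homogeneous of degree $k$. By scaling $A$ towards zero and infinity one sees that a polynomial bounded by a multiple of $\kappa_k$ is homogeneous of degree $k$.

For a real diagonal matrix $A=\diag(x)$ we work with the reversed polynomials
$$q_S(z)\equiv\prod_{i\in S}(1-x_iz),\qquad
q(z)\equiv\prod_{i=1}^n(1-x_iz)=\sum_{j=0}^n c_jz^j,$$
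where $c_0\equiv1$ and $c_{n+1}\equiv0$. Let $b_i$ be the coefficient of $z^{k-1}$ in $q(z)/(1-x_iz)$. Then $B_{k-1}=\diag(b)$ and $\kappa_k=\|x\|_2\|b\|_2$. Counting monomials gives
\begin{equation}\label{e_ident}
\begin{gathered}
\sum_i b_i=(n-k+1)c_{k-1},\qquad \sum_i x_ib_i=-kc_k,\\
\sum_i x_i^2b_i=-c_k\sum_i x_i-(k+1)c_{k+1}.
\end{gathered}
\end{equation}
In particular $|c_k|\leq\kappa_k/k$.

\subsection{Assumptions}\label{s_ass}
Except in \S\ref{s_complex}, we assume the following.
\begin{enumerate}
\item An \textit{algorithm} is a finite sequence of operations $v=a\op b$ with $\op\in\{+,-,\times,/\}$. The operands are matrix elements, real constants, or earlier results. The sequence depends on $n$ but not on the matrix. Changes of sign are exact and are not counted.
\item The algorithm is \textit{division free} if $\op\in\{+,-,\times\}$.
\item In exact arithmetic the output is $c_k$.
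\item In floating point arithmetic the result of operation $v$ is multiplied by $1+\delta_v$, where the $\delta_v$ are arbitrary with $|\delta_v|\leq u$ \cite[\S 2.2]{Hig02}. There is no underflow or overflow.
\end{enumerate}

We identify $v$ with its exact value, which is a function of the matrix. Denote by $\bar v$ the derivative of the output with respect to the result of operation $v$, and set $t_v\equiv v\,\bar v$. Then
$$\fl[c_k]-c_k=\sum_v\delta_v\,t_v+O(u^2).$$

\begin{definition}[Growth factor]
The growth factor of an algorithm for $c_k$ on a class of matrices is the smallest $K\leq\infty$ such that $\sum_v|t_v(A)|\leq K\kappa_k(A)$ for all $A$ in the class. If all coefficients are computed, we take the maximum over $k$.
\end{definition}

If $\fl[c_k]=c_k(A+E)$ with $\|E\|_F\leq Ku\|A\|_F+O(u^2)$, then the growth factor is at most $K$. We also consider the bound without higher order terms,
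\begin{equation}\label{e_fixed}
|\fl[c_k]-c_k|\leq K\,u\,\kappa_k(A)\qquad\text{for all }|\delta_v|\leq u.
\end{equation}

We need one form of the chain rule. Attach a function $\Phi(v)$ to every operand and result, with $\Phi=0$ for matrix elements and constants. For $v=a\op b$ define the residual
$$\rho_v\equiv\Phi(v)-\frac{\partial v}{\partial a}\,\Phi(a)-\frac{\partial v}{\partial b}\,\Phi(b).$$
The $\Phi(v)$ solve the linearized algorithm with source terms $\rho_v$. Hence
\begin{equation}\label{e_chain}
\Phi(\text{output})=\sum_v\bar v\,\rho_v.
\end{equation}

\section{Polynomials with Real Roots}\label{s_real}
For a polynomial $f$ let $\|f\|_r\equiv\max_{|z|=r}|f(z)|$. By Cauchy's estimate, the coefficient of $z^j$ is at most $\|f\|_r\,r^{-j}$ in magnitude. If $x_i$ is real, $z=re^{\imath\theta}$ and $y=\cos\theta$, then
\begin{equation}\label{e_affine}
|1-x_iz|^2=1+x_i^2r^2-2x_ir\,y=(1+x_i^2r^2)(1-\beta_iy),\qquad|\beta_i|\leq1.
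\end{equation}
Thus each factor of $|q|^2$ is a nonnegative affine function of $y\in[-1,1]$.

The first lemma bounds the condition number from above.

\begin{lemma}[Removing a factor]\label{l_remove}
For real $x$ and $r>0$ we have $|b_i|\leq2\sqrt n\,\|q\|_r\,r^{1-k}$.
\end{lemma}

\begin{proof}
Let $f\equiv q/(1-x_iz)$, and let $y$ maximize $|f|$ on the circle. Replace $y$ by $(1-1/n)y$. By (\ref{e_affine}), each factor of $|f|^2$ keeps at least the fraction $1-1/n$ of its value, and $|1-x_iz|^2\geq1/n$ at the new point. Hence $\|q\|_r^2\geq\|f\|_r^2/(en)$. Now apply Cauchy's estimate to $f$.
\end{proof}

The second lemma bounds the condition number from below. Define
$$\mu_j(f)\equiv\inf_{r>0}\|f\|_r\,r^{-j}.$$

\begin{lemma}[The best circle]\label{l_circle}
For real $x$ and $1\leq k\leq n$ we have $\mu_k(q)\leq8n^2\kappa_k$.
\end{lemma}

\begin{proof}
We first show that a real polynomial $f$ with only real roots satisfies
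\begin{equation}\label{e_step}
\mu_j(f)\leq\frac{e^{2/j}}{j}\,\mu_{j-1}(f'),\qquad j\geq2.
\end{equation}
This is clear for constant $f$. Otherwise $|f(z)|^2$ is a product of nonnegative affine functions of $(\Re z,|z|^2)$, and this pair ranges over a convex set. Maximizing over $\Re z$ shows that the logarithm of $M(r)\equiv\|f\|_r$ is a concave function of $r^2$. It is also strictly increasing.

Fix $r$ and let $w\equiv rM'(r)/M(r)>0$, where $M'$ is the right derivative. Since $M'(r)\leq\|f'\|_r$, we have $M(r)\leq r\|f'\|_r/w$. Concavity gives
$$M(\tilde r)\leq M(r)\exp\left(\tfrac w2\,(\tilde r^2/r^2-1)\right)\qquad\text{for all }\tilde r>0.$$
The choice $\tilde r^2=jr^2/w$ yields
$$\mu_j(f)\leq\|f'\|_r\,r^{1-j}\cdot w^{j/2-1}e^{(j-w)/2}j^{-j/2}.$$
The last factor is largest at $w=j-2$, where it equals $(e/j)(1-2/j)^{j/2-1}\leq e^{2/j}/j$. This proves (\ref{e_step}).

Derivatives of $q$ have only real roots. So (\ref{e_step}) gives $\mu_k(q)\leq(k^2/k!)\,\mu_1(Q)$ for the derivative $Q\equiv q^{(k-1)}=Q_0+Q_1z+Q_2z^2+\cdots$. Set $D^2\equiv Q_1^2+2|Q_0Q_2|$. We claim that $\mu_1(Q)\leq e^{3/2}D$. If $Q_0=0$, let $r\to0$. Otherwise $Q=Q_0\prod_i(1-\xi_iz)$ with real $\xi_i$, where $|\sum\xi_i|\leq D/|Q_0|$ and $\sum\xi_i^2\leq D^2/Q_0^2$. By (\ref{e_affine}),
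$$\|Q\|_r^2\leq Q_0^2\exp\left(2rD/|Q_0|+r^2D^2/Q_0^2\right).$$
Take $r=|Q_0|/D$, or let $r\to\infty$ if $D=0$.

Finally, (\ref{e_ident}) implies $|c_{k-1}|\leq\sqrt n\,\|b\|_2$ and $(k+1)|c_{k+1}|\leq2\sqrt n\,\|x\|_2\,\kappa_k$. Hence
$$D^2=(k!)^2\left(c_k^2+\tfrac{k+1}{k}\,|c_{k-1}c_{k+1}|\right)\leq(k!)^2\,3n\,\kappa_k^2/k,$$
and $\mu_k(q)\leq\sqrt3\,e^{3/2}k^{3/2}n^{1/2}\kappa_k\leq 8n^2\kappa_k$.
\end{proof}

The third lemma measures the cancellation in a product. For a partition of $\{1,\ldots,n\}$ into sets $S_1,\ldots,S_\ell$, some of which may be empty, define
$$\Lambda\equiv\|q_{S_1}\|_r\cdots\|q_{S_\ell}\|_r\,/\,\|q\|_r,\qquad\sigma_a\equiv|S_a|/n.$$
Let $h(\sigma)\equiv-\sigma\log_2\sigma-(1-\sigma)\log_2(1-\sigma)$ be the binary entropy. Note that $G=2^{h(1/3)/2}<\sqrt2$.

\begin{lemma}[Partitions]\label{l_part}
Let $x$ be real and $r>0$.
\begin{enumerate}
\item For every partition, $\Lambda\leq2^{n/2}$.
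\item If $\ell=3$, then $\Lambda\leq\max_a2^{n\,h(\sigma_a)/2}$.
\item If the partition is uniformly random with prescribed sizes, then $\E\Lambda\leq(n+1)^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. This follows from $\|1-x_iz\|_r=1+|x_i|r\leq\sqrt2\,|1-\imath x_ir|$.

2. Let $y_a$ maximize $|q_{S_a}|$, and label the sets so that $y_1\leq y_2\leq y_3$. If $y_1=y_3$ then $\Lambda=1$. Otherwise change $y$ affinely so that $y_1=0$ and $y_3=1$. A nonnegative affine function $\varphi$ on $[0,1]$ satisfies $\varphi(y)\geq y\,\varphi(y_a)$ for $y\leq y_a$, and $\varphi(y)\geq(1-y)\varphi(y_a)$ for $y\geq y_a$. We evaluate $|q|^2$ at the point $y\in[\sigma_3,1-\sigma_1]$ closest to $y_2$.

If $y<y_2$, then $y=1-\sigma_1$ and $\Lambda^{-2/n}\geq(1-y)^{\sigma_1}y^{\sigma_2+\sigma_3}=2^{-h(\sigma_1)}$. If $y>y_2$, then likewise $\Lambda^{-2/n}\geq2^{-h(\sigma_3)}$. If $y=y_2$, then $\Lambda^{-2/n}\geq(1-y)^{\sigma_1}y^{\sigma_3}$. This function is log-concave, and at the two endpoints of $[\sigma_3,1-\sigma_1]$ it is at least $2^{-h(\sigma_3)}$ and $2^{-h(\sigma_1)}$, respectively.

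3. First assign each index independently to $S_a$ with probability $\sigma_a$. For points $z_a=re^{\imath\theta_a}$, (\ref{e_affine}) gives
$$\E\prod_a|q_{S_a}(z_a)|^2=\prod_i\Bigl(1+x_i^2r^2-2x_ir\sum_a\sigma_a\cos\theta_a\Bigr)\leq\|q\|_r^2.$$
For a polynomial $f$ of degree at most $n$, $\|f\|_r^2$ is at most $n+1$ times the mean of $|f|^2$ on the circle. Averaging over the $z_a$ therefore gives $\E\Lambda^2\leq(n+1)^\ell$. The prescribed sizes are the most likely of at most $(n+1)^{\ell-1}$ outcomes \cite[\S 11.1]{CoT06}. Conditioning on them gives $\E\Lambda^2\leq(n+1)^{2\ell-1}$.
\end{proof}

\section{Lower Bounds}\label{s_lower}
We show in \S\ref{s_dec} that $c_k$ is a sum of error terms $t_v$, each a product of three polynomials of low degree. In \S\ref{s_prod} we show that such a product, if it is bounded by the condition number, is exponentially smaller than $c_k$ at $\one\equiv(1,\ldots,1)$. So there must be exponentially many terms.

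\subsection{A Decomposition}\label{s_dec}
Consider a division free algorithm for $c_k$, $k\geq2$, in which every $t_v$ is zero or homogeneous of degree $k$. For a multiplication $v=ab$ with $t_v=ab\,\bar v\neq0$, the polynomials $a$, $b$ and $\bar v$ are then homogeneous as well. We call such a multiplication \textit{crossing} if $\deg a\leq k/2$, $\deg b\leq k/2$ and $\deg v>k/2$. In this case also $\deg\bar v\leq k/2$.

\begin{lemma}[Crossing multiplications]\label{l_dec}
Under these assumptions, $c_k$ is the sum of the $t_v$ over all crossing multiplications.
\end{lemma}

\begin{proof}
Let $\Phi(v)$ be the sum of the terms of $v$ of degree greater than $k/2$. Then $\Phi$ vanishes on constants and matrix elements, and $\Phi(c_k)=c_k$. Since $\Phi$ is linear, $\rho_v=0$ for additions and subtractions. For a multiplication, $\rho_v=\Phi(ab)-b\,\Phi(a)-a\,\Phi(b)$.

If $t_v=0$, then one of $a$, $b$, $\bar v$ is zero, and $\bar v\rho_v=0$. If $t_v\neq0$, then $a$ and $b$ are homogeneous and at most one of them has degree greater than $k/2$. Hence $\rho_v=v$ if the multiplication is crossing, and $\rho_v=0$ otherwise. Now apply (\ref{e_chain}).
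\end{proof}

\subsection{Products Bounded by the Condition Number}\label{s_prod}
In this subsection $x$ has $N\equiv2k$ elements, and $q$ and $b$ refer to this vector. Define
$$\omega(x)\equiv\|x\|_\infty\|b\|_\infty,\qquad R\equiv\lceil\sqrt N\,\rceil.$$

\begin{lemma}[Products are small at $\one$]\label{l_prod}
Let $k\geq2$, and let $t=g_1g_2g_3$, where each $g_a$ is a homogeneous polynomial of degree $d_a\leq k/2$ with real or complex coefficients. If $|t(x)|\leq\omega(x)$ for all $x\in\mathbb{R}^N$, then
$$|t(\one)|\leq16N(8N^2)^{6R}\;2^N\,G^{-N}.$$
\end{lemma}

\begin{proof}
We may assume $t\neq0$, so that $t$ has degree $k$.

\textit{The factors involve almost disjoint variables.}
For an index set $I$ let $\deg_I$ be the total degree in the variables $x_i$, $i\in I$. If these variables are multiplied by $\tau\to\infty$, then $\omega=O(\tau^{|I|+1})$. Hence
$$\deg_Ig_1+\deg_Ig_2+\deg_Ig_3=\deg_It\leq|I|+1.$$
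Apply this to the set $I$ of variables in a monomial of $g_a$. It follows that this monomial has degree at most $|I|+1$, and that the other two factors have $\deg_I\leq1$.

For $a=1,2$ construct a set $V_a$ as follows. Start from the empty set. As long as some monomial of $g_a$ has $R$ or more variables outside $V_a$, add all variables of this monomial to $V_a$. This stops after at most $N/R\leq R$ steps. At the end $g_a$ has degree at most $R$ outside $V_a$, and each of the other two factors has degree at most $R$ inside $V_a$.

Set $U_1\equiv V_1$ and $U_2\equiv V_2\setminus V_1$, and let $U_3$ contain the remaining indices. Then each $g_a$ has degree at most $2R$ outside $U_a$. Therefore the degree in $U_a$ of every monomial of $t$ lies in $[d_a-2R,\,d_a+4R]$.

\textit{Restriction to a line.}
Let $U$ be the largest of the three sets, and $\sigma\equiv|U|/N\geq1/3$. If $\sigma=1$, then $k\leq k/2+4R$, so $N\leq16R$, and the claim follows from $|t(\one)|\leq\omega(\one)\leq2^N$. So let $\sigma\leq1-1/N$. Define $x(\tau)$ by $x_i=\tau$ for $i\in U$ and $x_i=1$ otherwise. By the previous step,
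$$t(x(\tau))=\tau^jP(\tau),\qquad\text{where}\quad0\leq j\leq k/2,\quad\deg P\leq6R,$$
and $P(1)=t(\one)$. We bound $P$ on the interval $\mathcal{I}\equiv[-T,-T(1-1/N)]$ for a suitable $T\in[1/N,1]$. On this interval $|\tau|^{-j}\leq4T^{-k/2}$ and $\|x(\tau)\|_\infty=1$. Thus Lemma \ref{l_remove} gives, for every $r>0$,
\begin{equation}\label{e_P}
|P(\tau)|\leq8\sqrt N\;T^{-k/2}\,r^{1-k}\,\|q\|_r,\qquad\tau\in\mathcal{I}.
\end{equation}

\textit{The case $\sigma\leq2/3$.}
Take $T=r=1$. On the unit circle, $|1-z|^2=2(1-y)$ and
$$|1-\tau z|^2=(1-|\tau|)^2+2|\tau|(1+y)\leq N^{-2}+2(1+y).$$
These two bounds add up to $4+N^{-2}$. The weighted arithmetic-geometric mean inequality gives $\|q\|_1^2\leq(4+N^{-2})^N\,2^{-Nh(\sigma)}$. Since $h(\sigma)\geq h(1/3)$, we get $\|q\|_1\leq2\cdot2^NG^{-N}$.

\textit{The case $\sigma>2/3$.}
Take $T=(1-\sigma)/\sigma$ and $r=T^{-1/2}\leq\sqrt N$. For $\tau\in\mathcal{I}$, the mean of the $x_i$ lies in $[0,T/N]$, and the mean of the $x_i^2$ is at most $\sigma T^2+1-\sigma=T$. The arithmetic-geometric mean inequality and (\ref{e_affine}) give $\|q\|_r^2\leq(2+2/N)^N$. Hence $\|q\|_r\leq2\cdot2^{N/2}\leq2\cdot2^NG^{-N}$.

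\textit{Extrapolation.}
In both cases (\ref{e_P}) yields $|P|\leq16N\,2^NG^{-N}$ on $\mathcal{I}$. This interval lies in $[-1,0]$ and has length at least $N^{-2}$. By the extremal property of Chebyshev polynomials, $|P(1)|\leq(8N^2)^{\deg P}\max_{\mathcal{I}}|P|$.
\end{proof}

\subsection{The Bound}
The next theorem applies in particular to every division free second stage for La Budde's method, symmetric or not.

\begin{theorem}[Lower bound]\label{t_lower}
Let the assumptions in \S\ref{s_ass} hold, and let $2\leq k\leq n/2$. Suppose a division free algorithm with $s$ multiplications computes $c_k$ for a class of real $n\times n$ matrices that contains the diagonal ones. Suppose also that on diagonal matrices it has growth factor at most $K$, or satisfies (\ref{e_fixed}) for one fixed $u>0$. Then
$$s\,K\geq\frac1n\,G^{2k}\,e^{-O(\sqrt k\log k)}.$$
\end{theorem}

\begin{proof}
Restrict the algorithm to $A=\diag(x,0)$ with $x\in\mathbb{R}^N$, $N=2k$. The diagonal of $B_{k-1}$ consists of $b_1,\ldots,b_N$ and copies of $c_{k-1}$. By (\ref{e_ident}), $|c_{k-1}|\leq2\|b\|_\infty$. Hence
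\begin{equation}\label{e_pad}
\kappa_k(\diag(x,0))\leq2n\,\omega(x).
\end{equation}

We claim that all $t_v$ are zero or homogeneous of degree $k$, and that $|t_v|\leq K\kappa_k$ for crossing multiplications. This is immediate if the growth factor is at most $K$.

Suppose instead that (\ref{e_fixed}) holds. The error is a polynomial in $x$ and the $\delta_v$, and it is homogeneous of degree $k$ in $x$ whenever all $|\delta_v|\leq u$. So each of its coefficients with respect to the $\delta_v$, among them $t_v$, is zero or homogeneous of degree $k$. Now let a crossing multiplication $v$ commit the only rounding error. By Taylor's formula, the coefficient of $\delta_v^j$ is divisible by $v^j$. Since $\deg v>k/2$, this coefficient vanishes for $j\geq2$. Thus the error is exactly $\delta_vt_v$, and $\delta_v=u$ gives the claim.

By (\ref{e_pad}), Lemma \ref{l_prod} applies to $t_v/(2nK)$ for every crossing multiplication. Evaluating the decomposition in Lemma \ref{l_dec} at $x=\one$ gives
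$$\frac{2^N}{N+1}\leq\binom Nk=|c_k(\one)|\leq s\cdot2nK\cdot16N(8N^2)^{6R}\,2^NG^{-N}.$$
Solve for $sK$.
\end{proof}

For $k=\lfloor n/2\rfloor$ this is (\ref{e_intro}). The proof shows that a single rounding error in a single multiplication does the damage. In terms of precision, an algorithm that guarantees merely $|\fl[c_k]-c_k|\leq\kappa_k$ satisfies (\ref{e_fixed}) with $K=1/u$. For $k=\lfloor n/2\rfloor$ it must therefore have
$$\log_2(1/u)+\log_2s\geq0.459\,n-o(n).$$

\section{Upper Bounds}\label{s_upper}
In this section $A=\diag(x)$ is real. We present the algorithm in \S\ref{s_alg}, choose its parameters in \S\ref{s_order}, and derive error bounds in \S\ref{s_err}.

\subsection{The Algorithm}\label{s_alg}
Lemma \ref{l_part} suggests never forming a partial product that contains about half of the factors. Algorithm 1 therefore splits the factors into thirds. It does so for $m$ fixed orderings and averages the results. It is division free and performs $O(n^2m)$ operations.

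\begin{algorithm}
\caption{Averaged products of thirds}
\begin{algorithmic}[1]
\REQUIRE $x\in\mathbb{R}^n$; fixed permutations $\pi_1,\ldots,\pi_m$, where $m$ is a power of two
\ENSURE Coefficients $c_1,\ldots,c_n$
\FOR{$l=1:m$}
\STATE Cut the list $\pi_l(1),\ldots,\pi_l(n)$ into blocks $S_1,S_2,S_3$ of length $\lfloor n/3\rfloor$ or $\lceil n/3\rceil$
\STATE Compute $q_{S_1},q_{S_2},q_{S_3}$ with the Summation Algorithm, in the order $\pi_l$
\STATE $f^{(l)}=(q_{S_1}q_{S_2})\,q_{S_3}$, by ordinary polynomial multiplication
\ENDFOR
\STATE Add $f^{(1)},\ldots,f^{(m)}$ by pairwise summation and multiply by the constant $1/m$
\end{algorithmic}
\end{algorithm}

\subsection{Choice of Orderings}\label{s_order}
A permutation $\pi$ turns a partition of the positions $1,\ldots,n$ into a partition of the indices. Let $Y_\pi(x,r)$ be a fixed nonnegative linear combination of the ratios $\Lambda$ for such partitions. A standard sampling argument gives orderings that work for all $x$ at once.

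\begin{lemma}[Good orderings]\label{l_sample}
Suppose that for all real $x$ and $r>0$ we have $Y_\pi\leq Y_{\max}$ for every $\pi$, and $\E Y_\pi\leq Y_{\rm avg}$ for uniformly random $\pi$. Then for every $m$ there are $\pi_1,\ldots,\pi_m$ such that for all real $x$ and $r>0$,
$$\frac1m\sum_{l=1}^mY_{\pi_l}(x,r)\leq8Y_{\rm avg}+\frac{4L\,Y_{\max}}{m},\qquad L\equiv n\ln(2n+1)+1.$$
\end{lemma}

\begin{proof}
The ratios $\Lambda$ depend only on the vector $\beta\in[-1,1]^n$ in (\ref{e_affine}), and every such vector occurs. If $|\beta_i-\beta_i'|\leq1/n$, then
$$1-\beta_i'(1-1/n)y\geq(1-1/n)(1-\beta_iy),\qquad|y|\leq1.$$
Hence $\max_y\prod_{i\in S}(1-\beta_iy)$ changes by a factor of at most $(1-1/n)^{-|S|}$ when $\beta$ is replaced by $\beta'$. So each $\Lambda$ changes by a factor of at most $(1-1/n)^{-n}\leq4$. At the expense of this factor it suffices to consider the $(2n+1)^n$ vectors $\beta$ whose elements are multiples of $1/n$.

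Choose the $\pi_l$ independently at random. Since $e^w\leq1+2w$ on $[0,1]$, we have $\E\exp(Y_\pi/Y_{\max})\leq\exp(2Y_{\rm avg}/Y_{\max})$. By Markov's inequality, for each $\beta$ the sum $\sum_lY_{\pi_l}$ exceeds $2mY_{\rm avg}+LY_{\max}$ with probability at most $e^{-L}$. A union bound completes the proof.
\end{proof}

\subsection{Error Bounds}\label{s_err}
We begin with the first order bound that matches Theorem \ref{t_lower}.

\begin{theorem}[Growth factor of Algorithm 1]\label{t_upper}
Let the assumptions in \S\ref{s_ass} hold. For every power of two $m\leq G^n$ there are permutations for which Algorithm 1 has growth factor at most $n^{O(1)}G^n/m$ on real diagonal matrices.
\end{theorem}

\begin{proof}
For one ordering $\pi$, lines 3 and 4 perform $n-1$ polynomial multiplications. Consider one of them, $f_1f_2$, and write $q=f_1f_2f_3$. The derivative of $c_k$ with respect to the coefficient of $z^j$ in $f_1f_2$ is the coefficient of $z^{k-j}$ in $f_3$.

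Each coefficient of $f_1f_2$ is an inner product of length at most $n+1$. So the contribution of this multiplication to $\sum|t_v|$ is at most $n+1$ times the coefficient of $z^k$ in $|f_1||f_2||f_3|$, where absolute values are taken coefficientwise. By Cauchy's estimate it is at most
$$(n+1)^3\,\|f_1\|_r\|f_2\|_r\|f_3\|_r\,r^{-k}=(n+1)^3\Lambda\,\|q\|_r\,r^{-k}.$$

Let $Y_\pi$ be the sum of these $n-1$ ratios $\Lambda$. In each of the partitions, every set has at most $\lceil n/3\rceil$ or at least $n-\lceil n/3\rceil$ elements. Since $h$ is concave and symmetric with $h'(1/3)=1$, part 2 of Lemma \ref{l_part} gives $Y_\pi\leq2nG^n$. Part 3 gives $\E Y_\pi\leq(n+1)^4$.

Choose the permutations from Lemma \ref{l_sample}. Line 6 contributes at most $(1+\log_2m)|c_k|\leq n\kappa_k$. Altogether, for every $r>0$,
$$\sum_v|t_v|\leq n^{O(1)}\,(1+G^n/m)\,\|q\|_r\,r^{-k}+n\kappa_k.$$
Take the infimum over $r$ and apply Lemma \ref{l_circle}.
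\end{proof}

The next theorem has no higher order terms. It shows that exponential size also suffices when only $O(\log n)$ bits are carried.

\begin{theorem}[Fixed precision]\label{t_fixed}
Let the assumptions in \S\ref{s_ass} hold, let $A$ be real and diagonal, and let $u\leq1/(6(n+1)^4)$.
\begin{enumerate}
\item If the Summation Algorithm is applied in a uniformly random order, then the expectation over the order of the worst case error in $c_k$ is at most $48(n+1)^7u\,\kappa_k$.
\item There is a division free algorithm with $O(n^22^{n/2})$ operations that satisfies (\ref{e_fixed}) with $K=n^{O(1)}$ for all such $A$ and all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Number the $x_i$ in the order $\pi$. The computed polynomials satisfy $\hat q_0=1$ and $\hat q_i=(1-x_iz)\hat q_{i-1}+\epsilon_i$. Each coefficient takes two operations, so Cauchy's estimate gives
$$\|\epsilon_i\|_r\leq\eta\,\|1-x_iz\|_r\,\|\hat q_{i-1}\|_r,\qquad
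\eta\equiv3(n+1)u\leq\eta_0\equiv\frac1{2(n+1)^3}.$$
We have $\hat q_i=q_{\{1,\ldots,i\}}+\sum_{l\leq i}\epsilon_l\,q_{\{l+1,\ldots,i\}}$. Induction on $i$ yields
$$\|\hat q_n-q\|_r\leq\|q\|_r\sum_{J\neq\emptyset}\eta^{|J|}\Lambda_J\leq\eta\,Y_\pi\,\|q\|_r,\qquad
Y_\pi\equiv\sum_{J\neq\emptyset}\eta_0^{|J|-1}\Lambda_J.$$
Here $J$ ranges over sets of positions. The ratio $\Lambda_J$ belongs to the partition into the singletons of $J$ and the $|J|+1$ intervals that they separate.

There are at most $n^j$ sets $J$ with $j$ elements. Parts 1 and 3 of Lemma \ref{l_part} therefore give $Y_\pi\leq2n\,2^{n/2}$ and $\E Y_\pi\leq2(n+1)^4$. The error in $c_k$ is at most $\eta Y_\pi\|q\|_r\,r^{-k}$ for every $r$, so Lemma \ref{l_circle} implies the first statement.

For the second statement, let $m$ be a power of two between $2^{n/2}$ and $2^{n/2+1}$. Average the results for the $m$ orderings from Lemma \ref{l_sample}. Pairwise summation multiplies each result by $1+O(nu)$.
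\end{proof}

\section{Overall Bounds}\label{s_overall}
We combine the lower and upper bounds. Denote by $K_*(n,s)$ the infimum of the growth factors, on real diagonal matrices, of all division free algorithms that compute $c_1,\ldots,c_n$ with at most $s$ operations.

\begin{theorem}[Tradeoff between cost and stability]\label{t_overall}
Let the assumptions in \S\ref{s_ass} hold. There is a constant $C$ such that for all $s\geq Cn^2$,
$$e^{-O(\sqrt n\log n)}\max\left\{1,\frac{G^n}{s}\right\}\leq K_*(n,s)\leq n^{O(1)}\max\left\{1,\frac{G^n}{s}\right\}.$$
In particular, the number of operations needed for a growth factor that is bounded by a sufficiently large fixed power of $n$ is $(27/4)^{n/6+o(n)}$.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem \ref{t_upper} with the largest power of two $m\leq\min\{G^n,s/(Cn^2)\}$. For the lower bound, apply Theorem \ref{t_lower} with $k=\lfloor n/2\rfloor$. Moreover $K_*\geq1/n$, because the operation that produces $c_k$ has $|t_v|=|c_k|$, and $|c_k|=\kappa_k/k$ at $x=\one$.
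\end{proof}

At a fixed precision $u\leq1/(6(n+1)^4)$, Theorems \ref{t_lower} and \ref{t_fixed} place the corresponding number of operations between $G^{n-o(n)}$ and $O(n^22^{n/2})$. We do not know the exact base in that case.

\paragraph{Comparison with La Budde's method}
On diagonal matrices, the proof of Theorem \ref{t_fixed} bounds the growth factor of La Budde's method by $n^{O(1)}2^{n/2}$. This is attained up to a polynomial. Let $n=2k$, and let $x$ consist of $k$ ones followed by $k$ minus ones. The operations that produce the coefficients of $(1-z)^k$ contribute $\sum_{j\geq1}\binom kj^2=\binom nk-1$ to $\sum|t_v|$. On the other hand, Lemma \ref{l_remove} with $r=1$ gives $\kappa_k\leq2n^{3/2}2^{n/2}$.

So La Budde's method has base $\sqrt2\approx1.4142$. Algorithm 1 with $m=1$ lowers the base to $G\approx1.3747$, and no division free algorithm of subexponential size lowers it further.

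\section{Algorithms with Divisions}\label{s_div}
We show in \S\ref{s_realdiv} that divisions remove the exponential cost for real diagonal matrices, and in \S\ref{s_complex} that they do not for complex matrices.

\subsection{Real Matrices}\label{s_realdiv}
The idea is to evaluate Cauchy's formula on many circles, and to select a good circle by weights instead of comparisons. Complex numbers are represented as pairs of real numbers.

Let $\zeta_1,\ldots,\zeta_{2n}$ be the roots of $\zeta^{2n}=-1$. For real $r\neq0$ define
$$F_r\equiv\Re\,\frac1{2n}\sum_j\frac{q(r\zeta_j)}{(r\zeta_j)^k},\qquad
W_r\equiv\frac1{2n}\sum_j\frac{|q(r\zeta_j)|^2}{r^{2k}},$$
where $q$ is evaluated as a product of linear factors. In exact arithmetic $F_r=c_k$ and $W_r>0$. The algorithm returns
\begin{equation}\label{e_soft}
\sum_r\frac{F_r}{W_r}\bigg/\sum_r\frac1{W_r},
\end{equation}
where $r$ runs through the $P=O(n^2\log n)$ numbers
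$$(1+1/n)^l/x_i,\qquad 1\leq i\leq n,\quad|l|\leq\lceil2n\ln n\rceil.$$
Each $r$ requires $O(n^2)$ operations for all $k$ together.

\begin{theorem}[Real matrices]\label{t_div}
Let the assumptions in \S\ref{s_ass} hold. Formula (\ref{e_soft}) computes all coefficients for every nonsingular real diagonal matrix, with $O(n^4\log n)$ operations and without branching. If $n^4u$ is below a suitable constant, then (\ref{e_fixed}) holds with $K=n^{O(1)}$. In particular the growth factor on these matrices is $n^{O(1)}$.
\end{theorem}

\begin{proof}
Since $F_r=c_k$ for every $r\neq0$, we may regard the computed values of $r$ as exact. From $|\Im\zeta_j|\geq1/n$ follows $|1-x_ir\zeta_j|\geq\max\{1,|x_ir|\}/n$. Hence each linear factor is computed with relative error $O(nu)$, and each term of $F_r$ and $W_r$ with relative error $O(n^2u)$. Therefore
$$|\fl[F_r]-c_k|=O(n^2u)\sqrt{W_r},\qquad\fl[W_r]=W_r\,(1+O(n^2u)).$$

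Let $W\equiv\min_rW_r$. Up to relative errors $O(Pu)$ in its terms, the computed value of (\ref{e_soft}) is a convex combination of the $\fl[F_r]$ with weights at most $2W/W_r$. So its error is $O(Pn^2u)\sqrt W+O(Pu)|c_k|$. By Lemma \ref{l_circle} it remains to show $\sqrt W=O(\mu_k(q))$.

We have $\sqrt{W_r}\leq\|q\|_{|r|}\,|r|^{-k}$. Consider the set of $r>0$ for which no $r|x_i|$ lies in $(1/n,n)$. On this set $\|q\|_r$ agrees with $\prod_i\max\{1,r|x_i|\}$ up to a factor of 4. On each component the product is a constant times $r^j$, with $j=0$ near zero and $j=n$ near infinity. Thus $r^{j-k}$ is smallest at a finite positive endpoint of the component.

Up to a constant factor, the infimum $\mu_k(q)$ is therefore attained in one of the intervals $1/n\leq r|x_i|\leq n$. The chosen values of $|r|$ cover these intervals with ratio $1+O(1/n)$. Changing $r$ by such a ratio changes $\|q\|_r\,r^{-k}$ by a bounded factor.
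\end{proof}

For division free algorithms, a bound that holds on nonsingular diagonal matrices extends to all diagonal matrices by continuity. Theorems \ref{t_lower} and \ref{t_div} thus concern the same problem. They show that no analogue of Strassen's theorem \cite{Str73} can preserve both polynomial size and polynomial growth factors.

\subsection{Complex Matrices}\label{s_complex}
The weights in (\ref{e_soft}) work because sums of real squares do not cancel. We now allow the operations $+,-,\times,/$ on complex numbers, with complex constants, but no conjugation and no branching. We use the model without a guard digit \cite[\S 2.4]{Hig02},
$$\fl[a\pm b]=a(1+\delta')\pm b(1+\delta''),\qquad|\delta'|,|\delta''|\leq u.$$
An addition or subtraction $v$ then contributes two terms, $t_v'\equiv a\bar v$ and $t_v''\equiv\pm b\bar v$, to the sum that defines the growth factor. As before, $\bar v$ denotes the derivative of the output with respect to $v$.

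\begin{theorem}[Complex matrices]\label{t_complex}
Let $2\leq k\leq n/2$, and let $\mathcal{A}$ be a linear space of complex $n\times n$ matrices that contains the diagonal ones. Suppose an algorithm as above, with $s$ operations, computes $c_k$ with growth factor $K$ on the matrices in $\mathcal{A}$ for which no division by zero occurs, and that there are such matrices. Then
$$s\,K\geq\frac1n\,G^{2k}\,e^{-O(\sqrt k\log k)}.$$
\end{theorem}

\begin{proof}
The terms $t_v'$ and $t_v''$ are rational functions on $\mathcal{A}$ that are bounded by $K\kappa_k$ on a dense set. A locally bounded complex rational function is a polynomial. So $t_v'$, $t_v''$ and $t_v=t_v'+t_v''$ are zero or homogeneous polynomials of degree $k$, and they are bounded by $K\kappa_k$ on all of $\mathcal{A}$.

For a rational function $g\neq0$, let $\nu(g)$ be the number of irreducible factors of degree greater than $k/2$ in the numerator minus their number in the denominator, counted with multiplicity. Define $\Phi(g)\equiv\nu(g)\,g$ and $\Phi(0)\equiv0$. Then $\Phi$ vanishes on constants and matrix elements. Since $\nu(g\tilde g)=\nu(g)+\nu(\tilde g)$, we have $\rho_v=0$ for multiplications and divisions.

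On diagonal matrices $c_k$ is irreducible. Indeed, the factors of a multilinear polynomial involve disjoint sets of variables, and $c_k$ is not homogeneous in any nonempty proper subset of the $x_i$. Hence $c_k$ is irreducible on $\mathcal{A}$, and $\Phi(c_k)=c_k$.

For an addition or subtraction with $\bar v\neq0$, add $\nu(\bar v)(t_v-t_v'-t_v'')=0$ to $\bar v\rho_v$. This gives
$$\bar v\rho_v=\Phi(t_v)-\Phi(t_v')-\Phi(t_v'').$$
A nonzero polynomial $t$ of degree $k$ has $\nu(t)\in\{0,1\}$. So $t-\Phi(t)$ is zero, or else it equals $t$ and all irreducible factors of $t$ have degree at most $k/2$. Subtracting $t_v-t_v'-t_v''=0$ and using (\ref{e_chain}), we can thus write $c_k$ as a signed sum of at most $3s$ polynomials. Each is bounded by $K\kappa_k$ and has only factors of degree at most $k/2$.

Among four or more factors, the two of smallest degree have total degree at most $k/2$. By merging factors, each of the $3s$ polynomials becomes a product of three homogeneous polynomials of degree at most $k/2$. Restrict to $\diag(x,0)$ with $x\in\mathbb{R}^{2k}$, and conclude from (\ref{e_pad}) and Lemma \ref{l_prod} as in the proof of Theorem \ref{t_lower}.
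\end{proof}

With $\mathcal{A}$ the space of Hessenberg matrices, Theorem \ref{t_complex} also covers recursions that divide by subdiagonal elements, such as Hyman's method.

\end{document}
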